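# Short proofs of finite variance for the inflated density ratio estimator under conditions on the score

Claude

*Autonomous unpublished manuscript*

**Abstract**

Petris and Tardella (2007) estimate a normalizing constant by averaging the ratio between an inflated version of a positive density and the density itself. Under i.i.d. sampling their estimator is consistent, and it is asymptotically normal when the ratio has finite variance. They treat this variance on the real line, separately for log-Lipschitz densities and for log-concave densities whose score has a suitable exponential moment. We prove both cases, in every dimension, with one pointwise inequality. In the log-concave case the moment must be assumed in both tails: the one-sided condition printed in their paper is not sufficient, as a counterexample shows. A second short proof, by Jensen's inequality, removes concavity. On the real line it needs only a locally absolutely continuous log-density and an exponential moment of order $r/\log 2$ of the score, where $r$ is the inflation radius. The constant $1/\log 2$ cannot be lowered.

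**Key Words:** Normalizing constant; Generalized Harmonic Mean; Inflated Density Ratio; Log-concavity; Jensen's inequality.

## 1 Introduction

Bayesian model comparison requires the value of

$$c=\int_{\mathbb R^n} g(\theta)\,d\theta \tag{1}$$

for a non-negative function $g$ that can be evaluated pointwise. Often a sample from $\tilde g=g/c$ is already at hand. The harmonic mean estimator of Newton and Raftery (1994) reuses this sample, as do its generalizations by Gelfand and Dey (1994) and Chen (1994), but the terms being averaged may have infinite variance. Petris and Tardella (2007), hereafter PT, proposed an estimator of this type based on the inflation device of Petris and Tardella (2003). It was later studied, under the name Inflated Density Ratio (IDR), by Arima and Tardella (2010) and Wang et al. (2020).

The main theoretical result of PT has two parts. Their Theorem 2 gives consistency under i.i.d. sampling, and asymptotic normality provided that a certain variance is finite. Their Lemmas 1 and 2 give conditions for that variance to be finite on the real line. We prove both parts using none of their results.

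The first part follows from the textbook argument for a ratio, which we include with no claim of novelty. The simplification is in the second part. Inflation moves no point farther than the inflation radius, and this gives both lemmas at once (Theorem 2). A different argument gives both again under a single weaker hypothesis, with no assumption on the shape of $g$ (Theorem 3).

One correction is unavoidable. Lemma 2 of PT is false as printed, because its moment condition controls only one tail. We prove it with the condition on both tails, which is what the argument in PT uses. For densities symmetric about the origin the two conditions coincide. Section 4.3 gives the counterexample.

## 2 Generalized harmonic mean estimators and inflated densities

Throughout, $0<c<\infty$, the draws $\theta_1,\theta_2,\dots$ are i.i.d. from $\tilde g$, and $E$ denotes expectation under $\tilde g$.

**Generalized Harmonic Mean (GHM)**

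Let $h$ be an integrable function, possibly of varying sign, with $\int h=1$ and $h=0$ almost everywhere on $\{g=0\}$. The GHM estimator is

$$\hat c_{GHM}=\left(\frac1T\sum_{t=1}^T\frac{h(\theta_t)}{g(\theta_t)}\right)^{-1}, \tag{2}$$

with the value $0$, say, when the sum vanishes.

**Inflated Density Ratio (IDR)**

Let $g$ be positive everywhere and fix $r>0$. Write $B_r$ for the closed ball of radius $r$ about the origin and $\lambda$ for Lebesgue measure. Define

$$S(\theta)=\begin{cases}0,&|\theta|\le r,\\[2pt] (|\theta|^n-r^n)^{1/n}\,\theta/|\theta|,&|\theta|>r,\end{cases}
\qquad k=g(0)\lambda(B_r).$$

The inflated density of PT is $g_k=g\circ S$. On the real line it equals $g(0)$ on $[-r,r]$, $g(\theta-r)$ to the right of this interval, and $g(\theta+r)$ to the left.

In the coordinates $v=|\theta|^n$ and $\omega=\theta/|\theta|$ we have

$$d\theta=\lambda(B_1)\,dv\,\sigma(d\omega), \tag{3}$$

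where $\sigma$ is the uniform probability on the unit sphere. Outside $B_r$ the map $S$ is the translation $v\mapsto v-r^n$. Hence $\int g_k=c+k$, and $h=(g_k-g)/k$ is admissible in (2). This choice gives

$$\hat c_{IDR}=\frac{k}{\frac1T\sum_{t=1}^T W(\theta_t)-1},\qquad W=\frac{g_k}{g}. \tag{4}$$

## 3 Error control of GHM estimators

**Theorem 1** (Theorem 2 of PT). *For $h$ as in Section 2, $\hat c_{GHM}\to c$ almost surely. If $A^2=c^2\,Var[h/g]$ is finite, then*

$$\sqrt T\,\frac{\hat c_{GHM}-c}{c}\Longrightarrow N(0,A^2).$$

*Proof* - The variables $U_t=c\,h(\theta_t)/g(\theta_t)$ are i.i.d. and integrable, with mean $\int h=1$ and variance $A^2$. By the strong law their average $\bar U_T$ tends to $1$ almost surely. Whenever $\bar U_T\neq0$,

$$\hat c_{GHM}=\frac{c}{\bar U_T},\qquad \sqrt T\,\frac{\hat c_{GHM}-c}{c}=\frac{\sqrt T\,(1-\bar U_T)}{\bar U_T}.$$

The first identity gives consistency. The second gives the normal limit, by the central limit theorem and Slutsky's lemma. $\diamond$

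For the estimator (4) we have $A^2=(c/k)^2\,Var[W]$. It therefore remains to show that $E[W^2]<\infty$.

**Remark 1.** *As in the lemmas of PT, finite variance refers to $W$. It implies that $1/\hat c_{IDR}$ and the limit law have finite variance. We make no claim about the moments of $\hat c_{IDR}$ itself at a fixed sample size.*

## 4 Finite variance of the inflated density ratio

From now on $g$ is positive and $\ell=\log g$.

### 4.1 Log-Lipschitz and log-concave densities

**Example.** For $g(\theta)=e^{-\theta^2/2}$ on $\mathbb R$, PT compute $W(\theta)=e^{r|\theta|-r^2/2}$ when $|\theta|>r$. The ratio is unbounded, but it is at most $e^{r|\ell'(\theta)|}$. The same bound holds for every positive log-concave density.

**Theorem 2.** *Let $g$ be positive and integrable on $\mathbb R^n$, and suppose that one of the following holds:*

**(L)** *$\ell$ is Lipschitz, with constant $C$;*

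**(C)** *$\ell$ is concave and $E\big[e^{2r|\nabla\ell|}\big]<\infty$.*

*Then $E[W^2]<\infty$. Hence $\hat c_{IDR}$ is consistent and asymptotically normal.*

*Proof* - Put $L=C$ under (L) and $L=|\nabla\ell|$ under (C). Since a concave function is differentiable almost everywhere and lies below its tangent planes, in both cases $\ell(\eta)-\ell(\theta)\le L(\theta)|\eta-\theta|$ for almost every $\theta$ and all $\eta$.

Also $|S(\theta)-\theta|=|\theta|-|S(\theta)|\le r$, because $|\theta|^n\le|S(\theta)|^n+r^n\le(|S(\theta)|+r)^n$. Therefore, almost everywhere,

$$W(\theta)^2=e^{2[\ell(S(\theta))-\ell(\theta)]}\le e^{2rL(\theta)},$$

and the right side has finite expectation by hypothesis. Theorem 1 gives the rest. $\diamond$

For $n=1$, case (L) is Lemma 1 of PT. Case (C) is their Lemma 2 with $E[e^{2r\ell'}]$ and $E[e^{-2r\ell'}]$ both finite. Their $d$ is our $r$.

### 4.2 One-dimensional problems without concavity

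Concavity served to compare an increment of $\ell$ with its derivative at one endpoint. It can be dropped if we average over the interval instead. With the right weight, the average is exactly the logarithm of the function to be integrated.

**Lemma 1.** *Let $d>0$, $\beta=d/\log2$ and $a\in\mathbb R$. Let $f=e^{\varphi}$, where $\varphi$ is absolutely continuous on compact subintervals of $[a-d,\infty)$. Then*

$$\int_a^\infty\frac{f(x-d)^2}{f(x)}\,dx\le\int_{a-d}^\infty f(x)\,e^{-\beta\varphi'(x)}\,dx. \tag{5}$$

*Proof* - Put $H=\varphi-\beta\varphi'$ and fix $x\ge a$. The function $u\mapsto u\,\varphi(x-\beta\log u)$ is absolutely continuous on $[1,2]$, with derivative $H(x-\beta\log u)$ almost everywhere. Hence

$$2\varphi(x-d)-\varphi(x)=\int_1^2H(x-\beta\log u)\,du. \tag{6}$$

The interval $[1,2]$ has length one, so Jensen's inequality gives

$$\frac{f(x-d)^2}{f(x)}\le\int_1^2e^{H(x-\beta\log u)}\,du.$$

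Integrate over $x\ge a$ and apply Tonelli's theorem. Since $\beta\log u\le d$, for each $u$ the integral in $x$ is at most $\int_{a-d}^\infty e^H$, which is the right side of (5). $\diamond$

**Theorem 3.** *Let $g$ be positive and integrable on $\mathbb R$, with $\ell$ locally absolutely continuous. Put $s(\theta)=-\operatorname{sgn}(\theta)\,\ell'(\theta)$. Then*

$$E[W^2]\le\frac kc+E\big[e^{rs/\log2}\big]. \tag{7}$$

*In particular, $\hat c_{IDR}$ is asymptotically normal whenever the last expectation is finite.*

*Proof* - Apply Lemma 1 with $a=0$, $d=r$ and $f(x)=g(\max\{x,0\})$. For $x\ge0$ we have $f(x)=g(x)$ and $f(x-r)=g_k(x)$, while $f=g(0)$ on $[-r,0]$. Thus

$$\int_0^\infty\frac{g_k^2}{g}\le r\,g(0)+\int_0^\infty g\,e^{rs/\log2}.$$

Replacing $g(\theta)$ by $g(-\theta)$ gives the same inequality on $(-\infty,0)$. Add the two, use $2r\,g(0)=k$, and divide by $c$. $\diamond$

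This is a second, independent proof of Theorem 2 on the real line. Under either hypothesis $\ell$ is locally Lipschitz. Under (L) we have $s\le C$, and under (C) we have $rs/\log2\le2r|\ell'|$.

**Example.** For a finite mixture of normal densities, $\ell'$ is a convex combination of the scores of the components. It therefore grows at most linearly, and (7) is finite for every $r$. A bimodal mixture of this kind satisfies neither (L) nor (C).

### 4.3 Sharpness and the need for both tails

**Example.** Let $g(\theta)=\exp(\theta-e^\theta)$. This is a smooth, positive, log-concave probability density with mode $0$, and $\ell'(\theta)=1-e^\theta$. For $\theta>r$,

$$\frac{g_k(\theta)^2}{g(\theta)}=\exp\left\{\theta-2r+(1-2e^{-r})\,e^\theta\right\},$$

so that

$$E[W^2]=\infty\quad\text{for every } r\ge\log2. \tag{8}$$

Lemma 2 of PT, as printed, assumes of a continuous positive log-concave density only that $E[e^{2r\ell'}]<\infty$. Here $\ell'\le1$, so this holds for every $r$, and (8) contradicts the conclusion. The reflected density $g(-\theta)$ shows that $E[e^{-2r\ell'}]<\infty$ alone does not suffice either.

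The same example shows that the constant in Theorem 3 is optimal. On $(-\infty,0)$ we have $0\le s\le1$. On $(0,\infty)$ we have $s=e^\theta-1$, and the substitution $y=e^\theta$ gives

$$\int_0^\infty g\,e^{bs}\,d\theta=e^{-b}\int_1^\infty e^{-(1-b)y}\,dy.$$

Hence $E[e^{bs}]<\infty$ if and only if $b<1$. Take $r=\log2$. Then $E[e^{\kappa rs}]$ is finite for every $\kappa<1/\log2$, although $E[W^2]=\infty$ by (8).

### 4.4 Higher-dimensional problems without concavity

By (3), inflation in $\mathbb R^n$ is a translation along each ray, so Lemma 1 applies again.

**Theorem 4.** *Let $g$ be continuous, positive and integrable on $\mathbb R^n$, with $\ell$ locally Lipschitz on $\{|\theta|\ge R\}$ for some $R>0$. Let $s$ be minus the radial derivative of $\ell$. If*

$$\int_{|\theta|>R}g(\theta)\exp\left\{\frac{r^n\,s(\theta)}{n|\theta|^{n-1}\log2}\right\}d\theta<\infty, \tag{9}$$

*then $E[W^2]<\infty$.*

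*Proof* - For a unit vector $\omega$ put $f(v)=g(v^{1/n}\omega)$. At $\theta=v^{1/n}\omega$ we have $g_k(\theta)=f(v-r^n)$ when $v\ge r^n$, and $-(\log f)'(v)=s(\theta)/(n|\theta|^{n-1})$ for almost every $v>R^n$.

Apply Lemma 1 with $d=r^n$ and $a=R^n+r^n$, and integrate over $\omega$ using (3). This bounds the integral of $g_k^2/g$ over $\{|\theta|^n>a\}$ by (9). On the remaining compact ball, $g_k^2/g$ is continuous and hence bounded. $\diamond$

Condition (9) holds for every $r$ if $s(\theta)\le C|\theta|^{n-1}$ almost everywhere outside $B_R$. For $n\ge2$ this includes all finite mixtures of nondegenerate normal densities.

## 5 Connections with earlier work

**The original proofs**

PT obtain Theorem 1 by citing results on sample harmonic means (Norris, 1940; Pakes, 1999). For the variance they work on the real line, restrict attention to a tail, and treat the two hypotheses separately. In the log-concave case they invoke unimodality, apply concavity on a fraction of the shift, raise the resulting inequality to a growing power, and pass to a limit.

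That limit is the tangent line inequality, so the estimates behind Theorem 2 are theirs. What Theorem 2 adds is the bound $|S(\theta)-\theta|\le r$ on the whole space. Together with direct use of the tangent inequality, it removes the tail reduction, the limit and the restriction to one dimension.

Arima and Tardella (2010) refer to PT for finite variance. Wang et al. (2020) examine further properties of the estimator. We have consulted only the abstract of that paper, and our comparison is with the proofs in PT.

**Quasi-invariant flows**

It is well known that an exponential moment of the divergence of a vector field controls the $L^p$ norm of the density transported by its flow. The principle goes back to Cruzeiro (1983); see also Ambrosio and Figalli (2009). For a Gaussian reference measure, Clop et al. (2015, Theorem 3.1) obtain a range of exponents of the form $p<1/(1-e^{-\gamma})$, where $\gamma$ is proportional to the time integral of an exponential Orlicz norm of the divergence.

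Lemma 1 is an inequality of this family for translations of a half-line, and that literature suggested dropping concavity. The proof through identity (6) needs no differential inequality, truncation or approximation. We do not know of an earlier appearance of it.

**Inequalities of Carleman type**

Writing a quantity as the exponential of an average and then using the theorems of Jensen and Tonelli is a classical method. Kaijser, Persson and Öberg (2002) use it for the Pólya–Knopp inequality. Carleson (1954) proves a related inequality for convex functions, which compares the exponential of a difference quotient with the exponential of the derivative.
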